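# A Multiplier-Free Proof of the Differentiability Theorem for the Minimal Scaling Factor of Convex Primitives

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order control barrier functions require a collision metric that can be differentiated several times. Wei, Khorrambakht, Krishnamurthy, Gonçalves, and Khorrami use the minimal scaling factor of two convex primitives, defined as the attained minimum of a convex program. They prove that it is $\mathcal C^k$ when the primitives are disjoint, their scaling functions are $\mathcal C^{k+1}$ with $k\ge1$, and one of these functions has a positive definite Hessian. Their proof and the shorter classical one both rest on the Karush–Kuhn–Tucker conditions. We prove the same theorem without a multiplier. The optimal point is the zero of one vector field, a weighted sum of two unit normals, and two inner products show that the Jacobian of this field is nonsingular there. The proof uses only elementary convexity and the implicit function theorem. Under the same assumptions, the classical envelope argument then gives $\mathcal C^{k+1}$.

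## I. Introduction

### A. Motivation

To keep a torque-controlled robot away from an obstacle with a high-order control barrier function, one must differentiate a measure of their separation at least twice. Wei *et al.* [1] describe the two bodies as $A=\{\mathcal F_A\le1\}$ and $B=\{\mathcal F_B\le1\}$, where $\mathcal F_A$ and $\mathcal F_B$ are convex *scaling functions* that depend on a parameter $\theta$. They measure separation by the *minimal scaling factor* $\alpha^\star(\theta)$, the minimum of $\mathcal F_A$ over $B$, which they take to be attained. Their main result [1, Theorems 1 and 2] states that $\alpha^\star$ is $\mathcal C^k$ if the bodies are disjoint, both functions are $\mathcal C^{k+1}$ with $k\ge1$, and one of them has a positive definite Hessian.

The earlier proofs known to us first enlarge the problem. They obtain a multiplier from the Karush–Kuhn–Tucker (KKT) theorem, show that it is positive, resolve complementary slackness, and invert a bordered matrix.

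In this work, we show that the enlargement is unnecessary. Let $\nu_A$ and $\nu_B$ be the normalized gradients of the two scaling functions. Where $\mathcal F_B>0$, the equation

$$\nu_A+\mathcal F_B\,\nu_B=0$$

expresses optimality completely. Comparing lengths gives $\mathcal F_B=1$, so the point lies on the boundary of $B$. Comparing directions shows that the two normals are opposite. The implicit function theorem applies directly to this equation.

### B. Contributions

This paper contributes the following:

- We characterize the optimal point for two disjoint primitives by one equation whose only unknown is the point.
- We deduce Theorems 1 and 2 of [1] for all $k\ge1$ at once, with no appeal to a lemma of [1] or to a multiplier, duality, or sensitivity theorem. Disjointness and attainment are needed only at the parameter under study, and positive definiteness only at its minimizer.
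- We make explicit the attainment assumption of [1]. It holds whenever one primitive is bounded, and the theorem is false without it.

Section II reviews earlier work, Section III fixes notation, and Section IV states the standard facts that we use. Section V contains the proof, and Section VI compares it with the earlier ones. The Appendix treats attainment.

## II. Related Work

### A. Sensitivity of Parametric Programs

Fiacco [2], [3] proves differentiability of local solutions by applying the implicit function theorem to the KKT system. He assumes second-order sufficiency, linear independence of the active constraint gradients, and strict complementarity. See [4] for a survey and [5] for convex programs. Under these assumptions, $\mathcal C^2$ data give a $\mathcal C^2$ local optimal value [3, Theorem 3.4.1], so the extra derivative in our Theorem 2 is a classical phenomenon. Specializing Fiacco's argument gives the shortest earlier proof of the theorem of [1] that we know, and we use it as the benchmark in Section VI.

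### B. Differentiable Collision Metrics

First derivatives of minimal scaling factors are studied in [6]–[8], and [1] treats all orders. The work [9] differentiates the minimum distance between strongly convex regions through its KKT solutions. The work [10] reduces contact between strictly convex implicit surfaces to six KKT equations, whose unknowns include two multipliers.

### C. Optimality Conditions with Unit Normals

Opposite normals at potential contact points are the *common normal* concept of multibody dynamics (see, e.g., [11]). Eliminating multipliers is also an old idea, and [12] does so with determinants. The work closest to our equation is that of Chen, Chen, and Bletzinger [13]. In our notation, they use $-(\nu_A+\zeta\nu_B)$ with a constant $\zeta\in[0,1)$ as a search direction, and they describe the whole central path by $\nu_A+\nu_B=0$. The fact that $-(\nu_A+\nu_B)$ decreases both functions, which we use in Lemma 1, appears there and is familiar from multi-objective optimization [14]. Our step is to replace the constant $\zeta$ by the constraint function itself. This selects the optimal point from the curve $\nu_A+\nu_B=0$ and, under the Hessian assumption, makes it a nondegenerate zero.

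## III. Notations

Points are $p\in\mathbb R^{n_p}$, parameters are $\theta\in\mathbb R^{n_\theta}$, and $\lVert\cdot\rVert$ is the Euclidean norm. Smoothness of a function of $(p,\theta)$ always means joint smoothness. For $i\in\{A,B\}$, the column vector $\nabla\mathcal F_i$ and the matrix $H_i$ are the gradient and the Hessian of $\mathcal F_i$ in $p$. We set $\rho_i=\lVert\nabla\mathcal F_i\rVert$ and, where $\rho_i>0$, $\nu_i=\nabla\mathcal F_i/\rho_i$. Jacobians are written $\partial/\partial p$ and $\partial/\partial\theta$. We omit the argument $\theta$ when it is fixed.

## IV. Preliminaries

We use two standard facts. First, a convex $\mathcal C^2$ function $\mathcal F$ on $\mathbb R^{n_p}$ has a positive semidefinite Hessian and satisfies

$$\mathcal F(q)-\mathcal F(p)\ \ge\ \nabla\mathcal F(p)^\top(q-p)\qquad\text{for all }p,q. \tag{1}$$

The second fact is the following.

**Implicit function theorem.** *Let $\mathcal D\subset\mathbb R^{n_p}\times\mathbb R^{n_\theta}$ be open and let $\Phi:\mathcal D\to\mathbb R^{n_p}$ be $\mathcal C^k$, $k\ge1$. Suppose that $\Phi=0$ and $\partial\Phi/\partial p$ is nonsingular at $(p_0,\theta_0)$. Then there is a $\mathcal C^k$ map $p^\star$ on an open neighborhood $U$ of $\theta_0$, with $p^\star(\theta_0)=p_0$, such that $(p^\star(\theta),\theta)\in\mathcal D$ and $\Phi(p^\star(\theta),\theta)=0$ for all $\theta\in U$.*

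The case $k=1$ is [15, Theorem 9.28], and the general case follows at once. Indeed, near $\theta_0$ the Jacobian of $p^\star$ is the $\mathcal C^{k-1}$ function $-(\partial\Phi/\partial p)^{-1}\partial\Phi/\partial\theta$ evaluated at $(p^\star(\theta),\theta)$. So if $p^\star$ is $\mathcal C^j$ with $j<k$, then it is $\mathcal C^{j+1}$.

## V. Differentiable Optimization Without Multipliers

We first recall the setting of [1], then characterize the minimizer, and finally differentiate it.

**Definition 1** (Scaling functions [1], [8]). A *scaling function* is a $\mathcal C^2$ function $\mathcal F:\mathbb R^{n_p}\times\mathbb R^{n_\theta}\to\mathbb R$ such that, for every $\theta$, $\mathcal F(\cdot,\theta)$ is convex and takes some value below $1$. It represents the set $\{p\mid\mathcal F(p,\theta)\le1\}$.

Choosing $q$ with $\mathcal F(q)<1$ in (1) shows that every scaling function satisfies

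$$\nabla\mathcal F(p)\ne0\qquad\text{whenever }\mathcal F(p)\ge1. \tag{2}$$

Let $\mathcal F_A$ and $\mathcal F_B$ be scaling functions representing $A$ and $B$. The minimal scaling factor is

$$\alpha^\star(\theta)=\min_{p\in\mathbb R^{n_p}}\ \mathcal F_A(p,\theta)\quad\text{s.t.}\quad\mathcal F_B(p,\theta)\le1. \tag{3}$$

On the open set $\mathcal D$ of pairs $(p,\theta)$ at which $\rho_A$, $\rho_B$, and $\mathcal F_B$ are positive, define

$$\Phi=\nu_A+\mathcal F_B\,\nu_B. \tag{4}$$

Since $\nu_A$ and $\nu_B$ are unit vectors, on $\mathcal D$ we have

$$\Phi=0\quad\Longleftrightarrow\quad\mathcal F_B=1\ \text{ and }\ \nu_A=-\nu_B. \tag{5}$$

The first lemma relates the zeros of $\Phi$ to problem (3).

**Lemma 1.** *Fix $\theta$. (a) Every zero of $\Phi(\cdot,\theta)$ is a minimizer of (3). (b) If $A\cap B=\varnothing$, every minimizer of (3) is a zero of $\Phi(\cdot,\theta)$.*

*Proof.* (a) A zero $p$ has $\mathcal F_B(p)=1$, so it is feasible. For any $q\in B$, inequality (1) for $\mathcal F_B$ gives $\nu_B^\top(q-p)\le0$. By (5), $\nu_A^\top(q-p)\ge0$, and (1) for $\mathcal F_A$ gives $\mathcal F_A(q)\ge\mathcal F_A(p)$.

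(b) A minimizer $p$ lies in $B$ and hence outside $A$, so $\rho_A>0$ by (2). Thus $p$ is not interior to $B$, which gives $\mathcal F_B(p)=1$ and, by (2), $\rho_B>0$. Therefore $\Phi$ is defined at $p$ and equals $\nu_A+\nu_B$, and

$$\nu_A^\top\Phi=\nu_B^\top\Phi=1+\nu_A^\top\nu_B=\tfrac12\lVert\Phi\rVert^2 .$$

If $\Phi\ne0$, a small step from $p$ along $-\Phi$ strictly decreases both $\mathcal F_A$ and $\mathcal F_B$. This contradicts the optimality of $p$. ∎

The second lemma is the only step that needs positive definiteness.

**Lemma 2.** *At a zero of $\Phi$ where $H_A$ or $H_B$ is positive definite, $\partial\Phi/\partial p$ is nonsingular.*

*Proof.* Let $v$ be in the kernel, and let a prime denote the derivative in $p$ along $v$. At the zero, write $\nu=\nu_B=-\nu_A$. Since $\mathcal F_B=1$ there,

$$0=\Phi'=\nu_A'+\nu_B'+\rho_B(\nu^\top v)\,\nu. \tag{6}$$

The derivative of a unit vector is orthogonal to that vector, so multiplying (6) by $\nu^\top$ gives $\nu^\top v=0$. Differentiating $\nabla\mathcal F_i=\rho_i\nu_i$ gives $H_iv=\rho_i'\nu_i+\rho_i\nu_i'$, and hence $v^\top H_iv=\rho_i\,v^\top\nu_i'$. Multiplying (6) by $v^\top$ therefore gives

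$$\frac{v^\top H_Av}{\rho_A}+\frac{v^\top H_Bv}{\rho_B}=0 .$$

Both Hessians are positive semidefinite and one is positive definite, so $v=0$. ∎

The main theorem now follows for all orders at once.

**Theorem 1.** *Let $\mathcal F_A$ and $\mathcal F_B$ be $\mathcal C^{k+1}$ scaling functions, $k\ge1$. Suppose that at $\theta_0$ we have $A\cap B=\varnothing$, that (3) has a minimizer $p_0$, and that $H_A$ or $H_B$ is positive definite at $(p_0,\theta_0)$. Then, on an open neighborhood $U$ of $\theta_0$, problem (3) has a minimizer $p^\star(\theta)$ of class $\mathcal C^k$, and $\alpha^\star$ is $\mathcal C^k$.*

*Proof.* The map $\Phi$ is $\mathcal C^k$ on $\mathcal D$. It vanishes at $(p_0,\theta_0)$ by Lemma 1(b), and $\partial\Phi/\partial p$ is nonsingular there by Lemma 2. The implicit function theorem gives a $\mathcal C^k$ map $p^\star$ with $\Phi(p^\star(\theta),\theta)=0$ on a neighborhood $U$ of $\theta_0$. By Lemma 1(a), $p^\star(\theta)$ is a minimizer of (3). Hence $\alpha^\star(\theta)=\mathcal F_A(p^\star(\theta),\theta)$ is $\mathcal C^k$ on $U$. ∎

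Under the hypotheses of [1], Theorem 1 applies at every parameter at which the primitives are disjoint. Being $\mathcal C^k$ is a local property, so $\alpha^\star$ is $\mathcal C^k$ at all such parameters. This completes the proof of [1, Theorem 1] (the case $k=1$) and of [1, Theorem 2].

The classical envelope argument adds one derivative.

**Theorem 2.** *Under the assumptions of Theorem 1, $\alpha^\star$ is $\mathcal C^{k+1}$ on $U$, and*

$$\frac{\partial\alpha^\star}{\partial\theta}(\theta)=\left(\frac{\partial\mathcal F_A}{\partial\theta}+\frac{\rho_A}{\rho_B}\,\frac{\partial\mathcal F_B}{\partial\theta}\right)(p^\star(\theta),\theta). \tag{7}$$

*Proof.* Differentiating $\alpha^\star=\mathcal F_A(p^\star,\theta)$ and $1=\mathcal F_B(p^\star,\theta)$ gives

$$\frac{\partial\alpha^\star}{\partial\theta}=\rho_A\nu_A^\top\frac{\partial p^\star}{\partial\theta}+\frac{\partial\mathcal F_A}{\partial\theta},\qquad 0=\rho_B\nu_B^\top\frac{\partial p^\star}{\partial\theta}+\frac{\partial\mathcal F_B}{\partial\theta}.$$

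Add $\rho_A/\rho_B$ times the second identity to the first. Since $\nu_A=-\nu_B$, we obtain (7), whose right-hand side is $\mathcal C^k$ in $\theta$. ∎

**Remark 1.** The proof in [1] also yields uniqueness of the minimizer and smoothness of the multiplier, and both can be read off here. If $q$ is any minimizer at $\theta_0$, then by convexity so is every point of the segment from $p_0$ to $q$. By Lemma 1(b), $\Phi(\cdot,\theta_0)$ vanishes on this segment. Thus $q-p_0$ lies in the kernel of $\partial\Phi/\partial p$ at $(p_0,\theta_0)$, and $q=p_0$ by Lemma 2. The multiplier of [1] is $\rho_A/\rho_B$ evaluated at $(p^\star(\theta),\theta)$, which is $\mathcal C^k$.

## VI. Discussion and Conclusion

We have proved the differentiability theorem of [1] from the single equation $\nu_A+\mathcal F_B\nu_B=0$. Table I compares this proof with the original one and with Fiacco's argument specialized to (3).

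**Table I.** Ingredients of the three proofs.

| | Proof in [1] | Classical argument [2], [3] | This paper |
|---|---|---|---|
| Unknowns | point and multiplier | point and multiplier | point |
| KKT theorem | used | used | not used |
| Sign of the multiplier and complementary slackness | analyzed | analyzed | absent |
| Matrix shown to be nonsingular | bordered, order $n_p+1$ | bordered, order $n_p+1$ | order $n_p$ |
| Prior proof of uniqueness | separate lemma | avoidable | not needed |
| Orders $k\ge2$ | induction on derivative formulas | implicit function theorem | implicit function theorem |

The savings in the last two rows are also available with multipliers, and we do not claim them as new. Those in the first four rows come from (4). The same vector $\Phi$ certifies optimality when it vanishes, supplies the descent direction that proves necessity, and gives the equation that we differentiate. The simplification relies on (3) having a single constraint, and we make no claim for programs with several.

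## Appendix

### A. Attainment When One Primitive Is Bounded

The work [1] writes (3) as a minimum and uses a minimizer throughout. We check that one exists if $A$ or $B$ is bounded. Fix $\theta$ and choose $c>1$ so large that the closed set $K=B\cap\{\mathcal F_A\le c\}$ is nonempty. It suffices to show that $K$ is bounded, since a minimizer of $\mathcal F_A$ over $K$ solves (3).

This is clear if $B$ is bounded. If $A$ is bounded, take $q$ with $m=\mathcal F_A(q)<1$ and put $t=(1-m)/(c-m)\in(0,1)$. For $p\in K$, convexity gives

$$\mathcal F_A(q+t(p-q))\le(1-t)m+tc=1 .$$

Hence $q+t(K-q)\subset A$, and $K$ is bounded.

### B. Attainment Cannot Be Dropped

The theorem fails if the minimum in (3) is replaced by an infimum that need not be attained. For $p=(x,y)$ and $\theta\in\mathbb R$, let

$$\mathcal F_A=e^x+y^2,\qquad\mathcal F_B=3+(1+\theta x)^2-y .$$

Both are $\mathcal C^\infty$ scaling functions, and $H_A$ is positive definite everywhere. For every $\theta$, the sets $A\subset\{y<1\}$ and $B\subset\{y\ge2\}$ are disjoint. At $\theta=0$ we have $B=\{y\ge3\}$, and the infimum equals $9$ and is not attained. For $\theta>0$ the point $(-1/\theta,2)$ lies in $B$, so the infimum is at most $4+e^{-1/\theta}<5$. The infimum is therefore discontinuous at $\theta=0$.
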